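# How designed heterogeneity removes multistability from clock networks with arbitrarily long delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long transmission-delays give mutually coupled clocks many stable frequencies. Matching the transmission-delays with feedback-delays removes this multistability but destabilizes the network. We show that heterogeneity resolves the conflict in the phase model of phase-locked loops with sinusoidal detectors. For every connected reciprocal network of $N$ clocks we construct gains and delay elements such that every solution converges to a locked state, exactly one locked state is stable, and no clock has an influence above about $13/N$ on the common frequency. The coupling is carried by a spanning tree with strongly graded link strengths, the loop-filters are wide, and the detuning is small. The gains and all tolerances depend on the network, but not on the length of the delays. We also prove obstructions for stable states of arbitrary strongly connected networks whose coupling slopes stay in a fixed positive range. Up to a bounded error, exactly compensating feedback-delays must come from the travel times from a single clock. If the transmission-delays grow with fixed, rationally independent ratios and the compensation error stays bounded, then one clock must have influence at least $1/2-o(1)$. The constant $1/2$ is sharp. Our construction avoids it by placing the round-trip times in arithmetic progression.

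## I. Introduction

Distributed clocks can be synchronized by entraining them to a master, or by coupling them mutually [1,2]. Entrainment gives a predictable frequency at any distance, but that frequency carries the full error of one clock. Mutual coupling averages the errors of many clocks. Its weakness is the transmission-delay $\tau$. Already two oscillators with coupling strength $K$ have of the order of $K\tau$ stable frequencies, and the initial condition decides among them [3].

Punetha and Wetzel [4] studied heterogeneous phase-locked loops (PLLs) that also delay their own feedback signal. For two clocks they made three observations. The multistability disappears when the mean feedback-delay equals the mean transmission-delay. Long feedback-delays destabilize the locked states. Unequal feedback-delays can restore stability. They left larger networks open, and stressed that synchronization without hierarchy is usable only if its dynamics can be controlled.

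This raises a basic question. At fixed coupling strength and arbitrarily long delays, can a network average the frequencies of its clocks and still lock predictably from every initial condition?

The results known to us do not answer it. Without feedback-delays there are stability criteria valid at long delays [5,6] and convergence theorems for restricted initial phases [7], but the multistability remains. When each feedback-delay equals the transmission-delay of its link, the linearization is a consensus protocol whose admissible gain falls like $1/\tau$ [8,9]. Recent work on stabilization by heterogeneity [10–12] is based on the linear stability of individual states.

Here we answer the question affirmatively (Theorem 1) and show that heterogeneous delays are essential (Theorem 2). The proofs draw on several known ideas:

- Componentwise time-shifts of delay networks are treated in [13].
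- Comparing an echo with a delayed local copy is the principle of the Smith predictor [14].
- Convergence of phase systems is classically proved by frequency-domain inequalities [15].
- The use of nested minors with graded gains goes back to Fisher and Fuller [16].
- The sensitivity of difference equations to rationally independent delays is well known [17].

The main new tool is an estimate showing that the force on a weak link is almost orthogonal to the phase velocity across a strong link, at every time lag and during phase slips. It turns the Fisher–Fuller argument into a global nonlinear one that is uniform in the delays.

Section II introduces the model. Section III describes locked states, delay compensation and the influence of a clock. The theorems are stated in Sec. IV and discussed in Sec. V. The appendices contain the proofs.

## II. Networks of delay-coupled clocks

We consider $N=n+1\ge2$ clocks, labelled $k=0,\dots,n$, and measure time in a fixed unit. A link $(k,l)$ with $k\ne l$ carries the signal of clock $l$ to clock $k$. It has gain $K_{kl}\ge0$, transmission-delay $\tau_{kl}\ge0$ and feedback-delay $\tau^f_{kl}\ge0$. The network is *reciprocal* if every link comes with its reverse. The phases obey

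$$
\dot\phi_k(t)=\omega_k+\sum_l K_{kl}\int_0^\infty du\;p_k(u)\,
\sin\!\big[\phi_l(t-u-\tau_{kl})-\phi_k(t-u-\tau^f_{kl})\big].
\tag{1}
$$

The loop-filter $p_k$ is a Gamma kernel with Laplace transform $(1+b_k\lambda)^{-a_k}$, integer order $a_k\ge0$ and mean $a_kb_k$. Order zero means no filtering. An initial condition is any continuous history on $(-\infty,0]$.

This is the model of [4] with two adjustments. The detector is a sine, obtained from the cosine of a multiplier by a fixed quarter-cycle phase shift of the feedback signal. Also, a clock may weight its inputs differently. In [4], $K_{kl}=K_k/n_k$ on each of the $n_k$ inputs of clock $k$.

## III. Locked states, compensation and linear stability

A locked state $\phi_k=\Omega t+\beta_k$ satisfies

$$
\Omega=\omega_k+\sum_lK_{kl}\sin\vartheta_{kl},\qquad
\vartheta_{kl}=\beta_l-\beta_k-\Omega(\tau_{kl}-\tau^f_{kl}).
\tag{2}
$$

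We count locked states modulo $2\pi$ and modulo a common phase shift. The *slopes* of the state are $\alpha_{kl}=K_{kl}\cos\vartheta_{kl}$. Its characteristic function is

$$
\Delta(\lambda)=\det\Big[\delta_{kl}\Big(\lambda(1+b_k\lambda)^{a_k}+\sum_m\alpha_{km}e^{-\lambda\tau^f_{km}}\Big)-\alpha_{kl}e^{-\lambda\tau_{kl}}\Big].
\tag{3}
$$

The state is *stable* if $\lambda=0$ is a simple zero of $\Delta$ and all other zeros have negative real part.

We say that the delays are *compensated with mismatch at most $R$* if there are numbers $s_k$ such that, on every link,

$$
\tau_{kl}-\tau^f_{kl}=s_k-s_l+r_{kl},\qquad |r_{kl}|\le R.
\tag{4}
$$

Compensation is *exact* if $R=0$. In terms of the phases $\beta_k+\Omega s_k$, Eq. (2) contains the delays only through $r_{kl}$. An exactly compensated network therefore has the locked states of the network without delays.

Compensation is forced as soon as the frequency is to be tunable over a range that does not shrink with the delays.

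**Lemma 1.** *Suppose that varying the intrinsic frequencies moves a locked state continuously, with all slopes positive, until $\Omega$ has changed by $\delta\Omega\ne0$. Then the delays are compensated with mismatch at most $\pi/|\delta\Omega|$.*

*Proof.* Each $\vartheta_{kl}$ changes by less than $\pi$. Divide its change by $\delta\Omega$ and put $s_k=-\delta\beta_k/\delta\Omega$. ∎

We measure hierarchy by the *influence* of clock $k$ on the common frequency,

$$
\chi_k=\partial\Omega/\partial\omega_k .
$$

A master has influence one. In a perfectly flat network all influences equal $1/N$.

To compute $\chi_k$, attach a variable $z_{kl}$ to each link and consider the Laplacian $q\mapsto\big(\sum_l\alpha_{kl}z_{kl}(q_k-q_l)\big)_k$. Its rows sum to zero, so all cofactors of row $k$ have a common value $\Theta_k(z)$, and $(\Theta_k)$ is a left null vector. By the matrix-tree theorem, $\Theta_k(z)$ is the sum, over the spanning trees directed away from $k$, of the product of $\alpha_ez_e$ over the links $e$ of the tree. Put

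$$
\Phi(z)=\sum_k\Theta_k(z)\Big(1+\sum_l\alpha_{kl}r_{kl}z_{kl}\Big).
\tag{5}
$$

Conjugating the matrix in Eq. (3) by $\mathrm{diag}(e^{\lambda s_k})$ replaces $\tau_{kl}$ by $\tau^f_{kl}+r_{kl}$. Expanding its determinant in $\lambda$ at fixed $z_{kl}=e^{-\lambda\tau^f_{kl}}$ gives

$$
\Delta(\lambda)=\lambda\,G\big(\lambda,e^{-\lambda\tau^f}\big),\qquad G(0,z)=\Phi(z),
\tag{6}
$$

where $G$ is entire in $\lambda$, $z$, $\alpha$ and $r$. Differentiating Eq. (2) and summing against $\Theta_k(\mathbf 1)$ gives

$$
\chi_k=\frac{\Theta_k(\mathbf 1)}{\Phi(\mathbf 1)},\qquad \Phi(\mathbf 1)=\Delta'(0).
\tag{7}
$$

## IV. Effects of heterogeneous delays on synchronization

### A. Heterogeneous feedback-delays

Take a connected reciprocal network and a spanning tree with root $0$. Number the clocks so that the parent $P(j)$ of clock $j$ satisfies $P(j)<j$. Let

- $s_j$ be the travel time along the tree from the root to $j$,
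- $T_j=\tau_{jP(j)}+\tau_{P(j)j}$ be the round-trip time between $j$ and its parent,
- $t_j=t_{P(j)}+T_j$, with $t_0=0$, be the round-trip time between $j$ and the root.

The *nominal design* uses the feedback-delays $\tau^f_{kl}=\tau_{kl}-s_k+s_l$. On the tree they are as unequal as possible:

$$
\tau^f_{jP(j)}=0,\qquad \tau^f_{P(j)j}=T_j .
\tag{8}
$$

Given weights $w_k>0$ with $\sum_kw_k=1$ and link strengths $g_1,\dots,g_n>0$, the nominal gains are

$$
K_{jP(j)}=g_j/w_j,\qquad K_{P(j)j}=g_j/w_{P(j)} .
\tag{9}
$$

All clocks have the same nominal frequency $\bar\omega$.

Links outside the tree have nominal gain zero. They may be kept, with a small gain, if $\tau_{kl}\ge s_k-s_l$, so that they can be compensated. This holds automatically for a shortest-path tree, and can otherwise be arranged by adding delay.

We treat three cases.

- **(F) Flat.** The round-trip times are $t_j=jT$ with arbitrary $T\ge0$. The weights are proportional to $13$ for the root and to $1+4/j$ for clock $j\ge1$.
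- **(M) Majority.** The delays are arbitrary and $w_0>1/2$.
- **(N) Nested majority.** The delays are arbitrary, and every clock has more weight than all its descendants together.

**Theorem 1.** *Fix the network, the tree and the weights as in one of the three cases. There is $\rho\in(0,1]$ with the following property. Fix $\bar\omega$ and link strengths with $g_{j+1}\le\rho g_j$. In case (N) the link strengths may be arbitrary. Then there are $\varepsilon_0>0$ and $C$, independent of the nominal delays, such that the following holds.*

*Let the intrinsic frequencies, gains, transmission-delays and feedback-delays in Eq. (1) differ from their nominal values by at most $\varepsilon\le\varepsilon_0$, and let $a_kb_k\le\varepsilon$. Then:*

*(i) There are exactly $2^{n}$ locked states. One is stable, and each of the others has a characteristic root with positive real part.*

*(ii) Every solution converges to a locked state, in the sense that $\dot\phi_k\to\Omega$ and $\phi_k-\phi_l\to\beta_k-\beta_l$ modulo $2\pi$.*

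*(iii) The influences satisfy $|\chi_k-w_k|\le C\varepsilon$. If the gains and delays have exactly their nominal values, all locked states have the frequency $\Omega=\sum_kw_k\omega_k$.*

The proof is in Appendix A. Part (ii) excludes persistent frequency modulation, phase slipping and chaos, however long the delays are.

On a tree, case (N) with equal $g_j$ has equal gains on all inputs of a clock, as in [4]. For two clocks it requires only $K_{10}>K_{01}$. By comparison, two identical unfiltered oscillators with $\tau^f=\tau$ on both links have the in-phase characteristic equation $\lambda+(K_{01}+K_{10})e^{-\lambda\tau}=0$, and lose stability at $(K_{01}+K_{10})\tau=\pi/2$.

### B. Heterogeneous transmission-delays and flat hierarchy

Every connected reciprocal network can be brought into case (F). Choose $T$ at least as large as all link round-trip times, and add delay on the link from $j$ to its parent until $T_j=(j-P(j))T$.

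**Corollary.** *On every connected reciprocal network there are gains supported on a spanning tree, and a tolerance $\varepsilon_0>0$, with the following property. For all transmission-delays there are added delays and feedback-delays such that, whenever $|\omega_k-\bar\omega|\le\varepsilon_0$ and $a_kb_k\le\varepsilon_0$, every solution locks to the frequency $\sum_kw_k\omega_k$, where*

$$
\max_kw_k\le\frac{13}{N},\qquad \sum_kw_k^2\le\frac1N+\frac{171}{N^2}.
$$

*Proof.* Apply Theorem 1 in case (F). The unnormalized weights lie in $[1,13]$. Their squared deviations from one, and hence from their mean, sum to less than $144+16\pi^2/6<171$. ∎

Independent frequency errors of equal variance within the tolerance are thus averaged with the asymptotically optimal variance factor $1/N$.

The role of the arithmetic progression can be seen in a conservation law. With nominal gains and delays and no filters, the shifted phases $\psi_k(t)=\phi_k(t+s_k)$ satisfy

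$$
\sum_kw_k\,\dot\psi_k(t-t_k)=\sum_kw_k\omega_k .
$$

If the tree moves rigidly, this is a difference equation in which the root receives one echo from each clock. For unrelated round-trip times there are modulation frequencies at which all echoes oppose the root together. For $t_j=jT$ with slowly decreasing weights this cannot happen.

### C. Limits of delay compensation

The next theorem applies to directed networks, to filters of any order, and to all choices of the feedback-delays. Any added delay counts as part of $\tau_{kl}$.

**Theorem 2.** *Fix a strongly connected network, its filters, and numbers $0<\alpha_-\le\alpha_+$, $R\ge0$ and $\eta>0$. Consider stable locked states whose slopes all lie in $[\alpha_-,\alpha_+]$.*

*(a) There is $\tau_*$, independent of the delays, with the following property. If compensation is exact, then $\tau^f_{kl}\le\tau_*$ on all links of some spanning tree directed away from a root. If $d_k$ is the shortest travel time from that root to $k$, then on every link*

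$$
|\tau^f_{kl}-(\tau_{kl}-d_k+d_l)|\le N\tau_* .
$$

*(b) Let $\tau_{kl}=L\tau^0_{kl}$, where the $\tau^0_{kl}>0$ are fixed and rationally independent. For all sufficiently large $L$, mismatch at most $R$ implies*

$$
\max_k\chi_k\ge\tfrac12-\eta .
$$

*(c) Let the delays be as in (b), and let the network be reciprocal and not a tree. For all sufficiently large $L$, no such state has both exact compensation and slopes $\alpha_{kl}$ that depend only on $k$.*

*(d) Let the network be a reciprocal tree of diameter $d$, with all transmission-delays equal to $L$. For all sufficiently large $L$, exact compensation implies $\max_k\chi_k\ge2^{-d}-\eta$.*

The proof is in Appendix B. Each part accounts for one feature of the design.

Part (a) shows that the feedback-delays (8) are essentially forced once a root is chosen.

Part (b), with Lemma 1, shows that generic long delays allow a stable and widely tunable state with positive slopes only if one clock supplies about half of the frequency or more. Case (M) of Theorem 1, applied to a shortest-path tree, shows that $1/2$ is sharp on every connected reciprocal network.

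Part (c) shows that a mesh with equally weighted inputs cannot be exactly compensated at generic long delays and remain stable. Part (d) shows that equal transmission-delays do not suffice for flatness. On a star, for example, they leave one clock with influence at least $1/4-\eta$, however large $N$ is.

There is no conflict between (b) and case (F). The tolerance in Theorem 1 is absolute, whereas (b) fixes the ratios of the delays and lets their size grow.

## V. Discussion and application

Frequency averaging and predictable locking are compatible at arbitrarily long delays and fixed gains. Two kinds of heterogeneity achieve this. Unequal feedback-delays stabilize the compensated network. Unequal round-trip times then remove the need for a majority clock. Both use the delay elements proposed in [4].

The flat design has costs. Its link strengths are strongly graded, and our proof gives no useful dependence of $\rho$ or $\varepsilon_0$ on $N$. It is flat in the influence of the clocks, but it relies on a spanning tree and is not protected against link failure. We make no claim about the speed of convergence. We also do not prove that the exceptional solutions converging to unstable locked states are non-generic, although with nominal gains and delays these have the correct frequency as well.

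Grading is not always needed for linear stability. Take an unfiltered star with equal intrinsic frequencies, $t_j=jT$, $w_j\propto N-j$ and $g_j=Kw_j$. The nonzero roots of the state with $\vartheta_{kl}=0$ are $-K$ or solve

$$
\lambda+K\sum_{j=0}^{n}(1-j/N)\,e^{-j\lambda T}=0 .
$$

By positivity of the Fejér kernel, the sum has real part at least $1/2$ for $\mathrm{Re}\,\lambda\ge0$. The state is therefore stable for every $T$, and its largest influence is $2/(N+1)$. This would be a simple experimental test. Whether global convergence and flat hierarchy can be had on every tree with gains of comparable size remains open.

## Appendix A: Global convergence and stability

This appendix proves Theorem 1. Constants $C_0$ depend only on the tree and the weights. Constants $C$ may also depend on the network, the $g_j$ and $\bar\omega$. Neither depends on the delays or on the solution. We choose $\rho$ first and $\varepsilon_0$ afterwards.

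### 1. A triangular multiplier

For $z\in\mathbb C^n$ let $B(z)$ be the $N\times n$ matrix whose column $j$ is $\mathbf e_j-z_j\mathbf e_{P(j)}$. Put

$$
B=B(\mathbf 1),\qquad D=\mathrm{diag}(w_k),\qquad Z(z)=B^{\mathsf T}D^{-1}B(z).
$$

In cases (M) and (N) let $\mathbb T$ be the torus $|z_j|=1$. In case (F) let it be the circle $z_j=z_1^{\,j-P(j)}$, $|z_1|=1$. In all cases $(e^{-i\nu T_j})_j\in\mathbb T$ for every real $\nu$.

**Lemma 2.** *There is a lower triangular matrix $\Lambda(z)$ of real Laurent polynomials, with constant diagonal, such that*

$$
\mathrm{Re}\,F^*\Lambda(z)Z(z)F\ge|F|^2\qquad(z\in\mathbb T,\ F\in\mathbb C^n).
\tag{A1}
$$

*In case (N), $\Lambda$ is a multiple of the identity.*

*Proof in cases (F) and (M).* Define $\zeta_0=1$, $\zeta_j=z_j\zeta_{P(j)}$ and $W_m=\sum_{k\le m}w_k\zeta_k$. We first show that

$$
|W_{m-1}|>w_m\quad\text{on }\mathbb T,\qquad m=1,\dots,n.
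\tag{A2}
$$

In case (M) this is the triangle inequality.

In case (F) use the unnormalized weights, and write $\zeta_j=e^{ij\theta}$. By symmetry we may take $0\le\theta\le\pi$. If $\theta\le\pi/m$, then all cosines below are nonnegative and

$$
|W_{m-1}|\ge\sum_{j<m}w_j\cos\!\Big[\Big(j-\frac{m-1}2\Big)\theta\Big]
\ge w_{m-1}\frac{\sin(m\theta/2)}{\sin(\theta/2)}\ge w_{m-1}>w_m .
$$

If $\theta\ge\pi/m$, multiply by $1-e^{i\theta}$ as in the Eneström–Kakeya theorem:

$$
\mathrm{Re}\,[(1-e^{i\theta})W_{m-1}]\ge\sum_{j=1}^m(w_{j-1}-w_j)\,2\sin^2\frac{j\theta}2 .
$$

Here $w_{j-1}-w_j\ge4/j^2$, with a surplus of $4$ at $j=1$. Keep the terms with $j\le J=\lfloor\pi/\theta\rfloor\le m$. Use $\sin(j\theta/2)\ge j\theta/\pi$, $J\theta\ge\pi/2$ and $|1-e^{i\theta}|=2\sin(\theta/2)\le\theta$. This gives

$$
|W_{m-1}|\ge\frac{8J\theta}{\pi^2}+4\sin\frac\theta2\ge\frac4\pi+\frac4m>w_m ,
$$

which proves Eq. (A2).

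The leading $m\times m$ block $Z_m$ of $Z$ is the corresponding matrix for the subtree on $\{0,\dots,m\}$. For that subtree, $(\zeta_k)$ is a left null vector of $B(z)$, and deleting row $0$ leaves determinant one. Hence deleting row $k$ leaves determinant $(-1)^k\zeta_k$. The Cauchy–Binet formula yields

$$
\det Z_m=\frac{W_m}{w_0\cdots w_m},\qquad
\frac{\det Z_m}{\det Z_{m-1}}=\frac1{w_m}+\frac{\zeta_m}{W_{m-1}} .
$$

By Eq. (A2) these pivots have positive real part on $\mathbb T$. Gaussian elimination therefore gives a continuous unit lower triangular matrix $Q(z)$ such that $U=QZ$ is upper triangular with $\mathrm{Re}\,U_{mm}>0$.

Put $\Lambda=\mathrm{diag}(\mu^j)\,Q$. In the variables $\mu^{j/2}F_j$ the form $F^*\Lambda ZF$ has entries $\mu^{(i-j)/2}U_{ij}$ for $i\le j$. Its real part is thus uniformly positive definite for large $\mu$. Finally, approximate the off-diagonal entries of $\Lambda$ uniformly by Laurent polynomials and rescale. The coefficients can be taken real because $\Lambda(\bar z)=\overline{\Lambda(z)}$.

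*Proof in case (N).* Let $v=D^{-1}B(z)F$ and $F_0=0$. Then $F_k=w_kv_k+u_k$, where $u_k=\sum_{P(j)=k}z_jF_j$, and

$$
F^*ZF=\sum_{k\ge1}\bar F_k\,(v_k-v_{P(k)}).
$$

Let $V_k<w_k$ be the total weight of the descendants of $k$. Put $S_k=w_k+V_k$ and, for $k\ge1$, $E_k=|F_k|^2/S_k-S_k|v_{P(k)}|^2$. We use

$$
\begin{aligned}
-2\,\mathrm{Re}\,\bar F_kv_{P(k)}&=E_k-\frac{2|F_k|^2}{S_k}+\frac{|F_k-S_kv_{P(k)}|^2}{S_k},\\
2\,\mathrm{Re}\,\bar F_kv_k-\frac{2|F_k|^2}{S_k}&=V_k|v_k|^2-\frac{|u_k|^2}{V_k}+\frac{w_k-V_k}{S_kV_k}\,|u_k-V_kv_k|^2,\\
V_k|v_k|^2-\frac{|u_k|^2}{V_k}&\ge-\sum_{P(j)=k}E_j .
\end{aligned}
$$

The first two lines are identities and the third is the Cauchy–Schwarz inequality. At a leaf, both sides of the last two lines are to be read as zero. Summing over $k\ge1$ telescopes. The third line at the root, where $u_0=-w_0v_0$, then gives

$$
2\,\mathrm{Re}\,F^*ZF\ge\sum_{P(j)=0}E_j\ge\frac{w_0^2-V_0^2}{V_0}\,|v_0|^2\ge0 .
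$$

If the left side vanishes, then $v_0=0$ and $F_k=S_kv_{P(k)}=S_kv_k$ for all $k\ge1$, so $F=0$. Compactness of $\mathbb T$ completes the proof. ∎

### 2. Locked states and their stability

Write $g=\mathrm{diag}(g_j)$, and let $x_j$ be the difference of the shifted phases $\beta_k+\Omega s_k$ between $j$ and its parent. At the nominal parameters, Eq. (2) reads

$$
(\Omega-\bar\omega)\,w=-B\,g\sin x .
$$

The matrix $B$ is injective and its columns sum to zero. The solutions are therefore $\Omega=\bar\omega$, $x\in\{0,\pi\}^n$. They are nondegenerate and have $\chi_k=w_k$.

All locked states of the perturbed network have $|\Omega|\le C$. On this compact set the equations are perturbed smoothly by $O(\varepsilon)$, and they do not involve the nominal delays. Hence there are exactly $2^n$ locked states, each within $C\varepsilon$ of a nominal one, and $|\chi_k-w_k|\le C\varepsilon$. With nominal gains and delays, summing Eq. (2) against $w_k$ gives $\Omega=\sum_kw_k\omega_k$. This proves (iii).

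Fix a locked state, and let $\Gamma=\mathrm{diag}(g_j\cos x_j)=\mathrm{diag}(\pm g_j)$ at the nearby nominal state. The root $\lambda=0$ is simple, because $\Phi(\mathbf 1)$ is within $C\varepsilon$ of $\det[Z(\mathbf 1)\Gamma]\ne0$.

Suppose that $\lambda=i\nu\ne0$ is a root, with null vector $q$ of the conjugated matrix used in Eq. (6). Put $\xi=B^{\mathsf T}q$, $F=\Gamma\xi$ and $z_j=e^{-\lambda T_j}$. Each filter and each delay error contributes a factor within $\varepsilon|\nu|$ of one. Thus

$$
|\lambda q+D^{-1}B(z)F|\le C\varepsilon\,(|\xi|+|\lambda q|).
$$

For small $\varepsilon$ this gives $|\lambda q|\le C|\xi|$, so $F\neq0$. It also gives

$$
|\lambda\xi+ZF|\le C\varepsilon|F|,\qquad |\lambda\xi|\le C_0|F| .
$$

By Eq. (A1), $\mathrm{Re}\,F^*\Lambda\lambda\xi\le-(1-C\varepsilon)|F|^2$. On the other hand, the diagonal terms of $F^*\Lambda\lambda\xi$ are purely imaginary, and for $i>j$

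$$
|F_i|\,|\lambda\xi_j|=\frac{g_i}{g_j}\,|\lambda\xi_i|\,|F_j|\le C_0\rho|F|^2 .
$$

In case (N) there are no off-diagonal terms. For small $\rho$ and $\varepsilon_0$ we have a contradiction.

Now multiply all delays and all $b_k$ by a factor decreasing from one to zero, and move the slopes linearly to their nominal values. The preceding arguments apply along the whole path, so $\Delta(\lambda)/\lambda$ never vanishes on the imaginary axis. Its zeros in the right half-plane satisfy $|\lambda|\le C$, so their number is constant. At the end of the path they are the positive eigenvalues of $-D^{-1}B\Gamma B^{\mathsf T}$. By Sylvester's law of inertia, their number equals the number of negative entries of $\Gamma$. This proves (i).

### 3. Reduction of the nonlinear equations

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,t)$. The symbol $O(1)$ denotes a quantity that stays bounded as $t\to\infty$. It may depend on the solution and on the delays.

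We identify $z_j$ with the operator of delay by $T_j$. A time-shift by $\sigma$ changes the norm of a bounded function $f$ by at most $\sup|f|\,\sqrt{|\sigma|}$. Hence each of the operators $Z$, $\Lambda$ and $Z^{-1}$ increases the supremum norm by at most a factor $C_0$, and increases $\|\cdot\|$ by at most a factor $C_0$ up to $O(1)$. For $Z^{-1}$ we use that it is real analytic on $\mathbb T$ by Eq. (A1), so that its Fourier coefficients decay exponentially.

Take any solution. After a finite time, $|\dot\phi_k|\le C$ and $\ddot\phi_k$ is bounded. Replace the solution before that time by its linear extrapolation. For large $t$ this changes Eq. (1) only by a term that decays exponentially together with its derivative. Put

$$
\psi_k(t)=\phi_k(t+s_k),\qquad v=\dot\psi,\qquad x=B^{\mathsf T}\psi ,
$$

with the nominal $s_k$.

In the equation for $\psi_k$, the argument of the sine on link $(k,l)$ is $A(t)+E(t,u)$. Here $A$ is $\psi_l-\psi_k$ delayed by the nominal feedback-delay, so it is a signed sum of delayed components of $x$. The remainder $E$ consists of two integrals of components of $v$, over intervals of length at most $u+\varepsilon_0$ at fixed offsets from $t$. Consequently

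$$
|E|\le C(u+\varepsilon_0),\qquad \|\dot E\|\le2(u+\varepsilon_0)\big(\|\dot v\|+O(1)\big).
$$

The term $O(1)$ is uniform in $u$ because $\dot v$ vanishes in the far past. Also,

$$
\Big|\frac d{dt}\big[\sin(A+E)-\sin A\big]\Big|\le|E||\dot A|+|\dot E| .
$$

Integrate against $p_k(u)$, whose mean is at most $\varepsilon_0$, and include the errors in gains and frequencies. The result is

$$
v=\bar\omega\mathbf 1-D^{-1}B(z)\,g\sin x+\delta,
\tag{A3}
$$

where $|\delta|\le C\varepsilon_0$ for large $t$ and $\|\dot\delta\|\le C\varepsilon_0(\|\dot x\|+\|\dot v\|)+O(1)$. Differentiating Eq. (A3) and absorbing the small term gives

$$
\|\dot v\|\le C\|\dot x\|+O(1),\qquad \|\dot\delta\|\le C\varepsilon_0\|\dot x\|+O(1).
\tag{A4}
$$

Cut $\delta$ off smoothly at early times, so that $|\delta|\le C\varepsilon_0$ everywhere, and define $c=g^{-1}Z^{-1}B^{\mathsf T}\delta$. For large $t$,

$$
\dot x=-Z\,g(\sin x-c),\qquad |c|\le C\varepsilon_0,\qquad \|\dot c\|\le C\varepsilon_0\|\dot x\|+O(1).
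$$

We remove $c$ by a Möbius change of each angle:

$$
\sin X_j=\frac{\sin x_j-c_j}{1-c_j\sin x_j},\qquad
\cos X_j=\frac{\sqrt{1-c_j^2}\,\cos x_j}{1-c_j\sin x_j}.
$$

The difference $X_j-x_j$ is smooth, periodic in $x_j$, and zero at $c_j=0$. Therefore $|\dot X_j-\dot x_j|\le C_0(|c_j||\dot x_j|+|\dot c_j|)$. With $F_j=g_j\sin X_j$ we have $g_j(\sin x_j-c_j)=(1-c_j\sin x_j)F_j$. For small $\varepsilon_0$ it follows that

$$
\|\dot X+ZF\|\le C\varepsilon_0\|F\|+O(1),\qquad \|\dot x\|+\|\dot X\|\le C_0\|F\|+O(1).
\tag{A5}
$$

### 4. The energy estimate

We estimate $\langle F,\Lambda\dot X\rangle$ in two ways.

First apply Plancherel's theorem and Eq. (A1) to $F$ truncated to $(0,t)$. Since $\Lambda Z$ contains finitely many shifts and $F$ is bounded, $\langle F,\Lambda ZF\rangle\ge\|F\|^2-O(1)$. With Eq. (A5),

$$
-\langle F,\Lambda\dot X\rangle\ge(1-C\varepsilon_0)\|F\|^2-O(1)\,(1+\|F\|).
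\tag{A6}
$$

Next consider the individual terms. The diagonal ones are $O(1)$, because $F_j\dot X_j$ is the derivative of the bounded function $-g_j\cos X_j$. Each off-diagonal term is a multiple of $\langle F_i,\dot Y\rangle$, where $Y$ is a time-shift of $X_j$ and $i>j$. Insert the identity

$$
\dot Y=\frac d{dt}(\sin Y\cos Y)+2\dot Y\sin^2Y
$$

and integrate the first term by parts:

$$
\langle F_i,\dot Y\rangle=-\langle\dot F_i,\sin Y\cos Y\rangle+2\langle F_i,\dot Y\sin^2Y\rangle+O(1).
$$

We have $|\dot F_i|\le g_i|\dot X_i|$ and $|F_i|\le g_i$, while $\sin Y$ is a time-shift of $F_j/g_j$. Hence, whatever the size of the shift,

$$
|\langle F_i,\dot Y\rangle|\le3\,\frac{g_i}{g_j}\big(\|\dot X\|+O(1)\big)\big(\|F\|+O(1)\big)+O(1).
\tag{A7}
$$

Combining Eqs. (A5)–(A7) gives

$$
(1-C_0\rho-C\varepsilon_0)\,\|F\|^2\le O(1)\,(1+\|F\|),
$$

where the term $C_0\rho$ is absent in case (N). Choose $\rho$, and then $\varepsilon_0$, so that the bracket on the left is positive. Then $F\in L^2(0,\infty)$. By Eqs. (A4) and (A5), so are $\dot x$ and $\dot v$.

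Since $\dot x=B^{\mathsf T}v$ is Lipschitz, it tends to zero. Since $\dot v\in L^2$, we have $v(t+u)-v(t)\to0$ locally uniformly in $u$. Every limit point of $(x\bmod2\pi,\,v)$ therefore has $v=\Omega\mathbf 1$ and, by dominated convergence in Eq. (1), is a locked state. The set of limit points is connected and there are finitely many locked states, so $(x,v)$ converges. Undoing the time-shifts proves (ii). ∎

## Appendix B: Obstructions at long delays

This appendix proves Theorem 2. We argue along sequences of stable states and pass to subsequences freely.

**Lemma 3.** *Consider a sequence of stable states of a fixed network with fixed filters, and scales $L\to\infty$. Suppose that $\alpha_e$ and $r_e$ converge and that $\tau^f_e/L\to\theta_e\in[0,\infty]$ on every link $e$. Let $\Phi$ be the limit of the polynomials (5), and put $\Psi(y)=\Phi(e^{-y\theta})$ for $\mathrm{Re}\,y>0$, with $e^{-y\infty}=0$. If $\Psi\not\equiv0$, then $\Psi$ has no zeros, and the links with $\theta_e=0$ contain a spanning tree directed away from a root.*

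*Proof.* By Eq. (6), $(L/y)\,\Delta(y/L)\to\Psi(y)$ locally uniformly. Hurwitz's theorem gives the first claim.

The function $\Psi$ is a finite sum of exponentials. Let $\gamma e^{-\kappa y}$, with $\gamma\ne0$, be the term with the smallest exponent. We show that $\kappa=0$ by the classical method for counting zeros of exponential sums [18]. Suppose that $\kappa>0$. Fix $A>0$ so that on $\mathrm{Re}\,y=A$ this term exceeds twice the sum of the moduli of the others. By stability, $\Delta$ has no zeros in the rectangle

$$
A/L\le\mathrm{Re}\,\lambda\le M,\qquad|\mathrm{Im}\,\lambda|\le H/L .
$$

The change of $\arg\Delta$ around its boundary must therefore vanish.

- On the left side the change has modulus at least $2H\kappa-2\pi$, for fixed $H$ and large $L$.
- On the right side it tends to zero as $M\to\infty$, because the highest power of $\lambda$ dominates.
- On a horizontal side, $\mathrm{Re}\,\Delta$ has the form $\sum_iP_i(x)e^{\mu_ix}$ with real polynomials $P_i$ and real $\mu_i$. By Rolle's theorem it vanishes identically or has fewer than $\sum_i(1+\deg P_i)$ zeros. The change of argument is thus bounded by a constant depending only on the network and the filter orders.

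For large $H$ this is a contradiction. Hence $\Psi(+\infty)\ne0$. This limit is the value of $\Phi$ at the point with $z_e=1$ where $\theta_e=0$ and $z_e=0$ elsewhere. Some $\Theta_k$ is nonzero at that point, and the matrix-tree theorem supplies the tree. ∎

The next lemma is a standard fact from the theory of difference equations [17].

**Lemma 4.** *Let $\Phi$ be a polynomial with $\Phi(0)\ne0$, and let the $\theta_e>0$ be rationally independent. If $\Phi(e^{-y\theta})\ne0$ for $\mathrm{Re}\,y>0$, then $\Phi$ has no zero with all $|z_e|<1$.*

*Proof.* Let $|u_e|=1$ for all $e$. By Kronecker's theorem, $y\mapsto\Phi(ue^{-y\theta})$ is a locally uniform limit of vertical translates of $\Phi(e^{-y\theta})$. It tends to $\Phi(0)\ne0$ as $y\to+\infty$, so by Hurwitz's theorem it has no zeros for $\mathrm{Re}\,y>0$. Thus $\Phi$ is nonzero on every torus $|z_e|=e^{-\sigma\theta_e}$ with $\sigma>0$.

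Let $\sigma_0$ be the infimum of the $\sigma>0$ for which the closed polydisc $|z_e|\le e^{-\sigma\theta_e}$ is free of zeros. For $\sigma>\sigma_0$, the minimum of $|\Phi|$ over the polydisc is attained on its torus. If $\sigma_0>0$, the same holds at $\sigma_0$ by continuity. That minimum is positive, so a slightly larger polydisc is free of zeros, a contradiction. ∎

*Proof of (a).* For an exactly compensated stable state, let $L$ be the minimum, over all directed spanning trees, of the largest feedback-delay on the tree. Suppose that $L\to\infty$ along a sequence. Since $r=0$, the coefficients of $\Phi$ are nonnegative. The minimizing tree has $\theta_e\le1$, so $\Psi\not\equiv0$. Lemma 3 gives a tree on which $\tau^f_e=o(L)$, contradicting the definition of $L$. This proves the existence of $\tau_*$.

Normalize $s=0$ at the root. On every link $s_k-s_l\le\tau_{kl}$, and on the tree $\tau_{kl}\le s_k-s_l+\tau_*$. Hence $0\le d_k-s_k\le N\tau_*$, which gives the stated inequality.

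*Common setting for (b)–(d).* Suppose that the claim fails along a sequence $L\to\infty$. In (d) put $\tau^0_{kl}=1$. Each link lies on a directed cycle, around which the $s_k$ in Eq. (4) cancel. Thus $\tau^f_{kl}/L$ is bounded, and in the limit

$$
\theta_{kl}=\tau^0_{kl}-\sigma_k+\sigma_l
$$

for some numbers $\sigma_k$.

In all three parts $\Phi(\mathbf 1)>0$ in the limit. In (c) and (d) this follows from $r=0$. In (b), stability gives $\Delta'(0)>0$, and then Eq. (7) with $\chi_k<1/2$ gives $\Phi(\mathbf 1)\ge2\alpha_-^{\,n}$.

Lemma 3 therefore yields a spanning tree with $\theta_e=0$. Call its root $0$. From now on set $z_e=1$ on this tree and regard $\Phi$ as a polynomial in the remaining variables. These include all inputs of the root. When the variables of those inputs vanish, $\Phi=\Theta_0$. In particular $\Phi(0)>0$.

In (b) and (c), each remaining $\theta_e$ is $\tau^0_e$ plus an integer combination of the $\tau^0$ on the tree. These numbers are rationally independent, and hence positive. By Lemma 4, $\Phi$ has no zero in the open unit polydisc.

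*Proof of (b).* Put $z_e=\zeta$ on the inputs of the root and $z_e=y$ on the other remaining links. The polynomial $\Theta_0$ does not contain $\zeta$, and every other $\Theta_k$ is proportional to $\zeta$. So $\Phi$ is affine in $\zeta$. At $y=1$ it equals

$$
\Phi(\mathbf 1)\,\big[\chi_0+\zeta(1-\chi_0)\big],
$$

where $\chi_0$ is the limiting influence of the root. Since $0<\chi_0\le1/2-\eta$, it has a zero with $|\zeta|<1$. This zero stays in the unit disc for $y$ slightly below one, a contradiction.

*Proof of (c).* Take neighbours $k,l$ that are not adjacent in the tree. We keep two variables and set all others to zero.

If neither clock is an ancestor of the other, keep $z_1$ on $(k,l)$ and $z_2$ on $(l,k)$. Counting trees shows that $\Phi$ is proportional to $1+z_1+z_2$, which vanishes at $z_1=z_2=-1/2$.

If $l$ is an ancestor of $k$, keep $z_1$ on $(k,l)$ and $z_2$ on $(P(k),k)$. Then $\Phi$ is proportional to $1+z_1+z_1z_2$, which vanishes at $z_1=-2/3$, $z_2=1/2$.

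Both zeros lie in the open polydisc, a contradiction.

*Proof of (d).* Every link pointing towards the root has $\theta_e=2$. Let $m_k\le d$ be the depth of clock $k$. The only spanning tree directed away from $k$ uses $m_k$ such links. With $z=e^{-2y}$ we obtain

$$
\Psi(y)=\Phi(\mathbf 1)\sum_k\chi_kz^{m_k}.
$$

The sum is a polynomial of degree at most $d$. It equals $\chi_0>0$ at $z=0$, equals one at $z=1$, and by Lemma 3 has no zeros in the open unit disc. Factoring it gives $1\le2^d\chi_0$, a contradiction. ∎
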